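# Minimax Off-Policy Learning for Every Class of Deterministic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning with continuous actions usually aims at a deterministic policy, such as a dosing rule. Kernel estimators exist for the value and gradient of one such policy, but the smallest regret with which a general class of them can be learned has been unknown. We determine this minimax regret for every policy class, up to logarithmic factors. We assume only that the environment is smooth in the action and that the behavior policy is known and has overlap. The answer is an explicit formula in the fat-shattering dimension of the class, the rate of value estimation, and the rate of gradient estimation. It does not involve the horizon. The optimal learner chains kernel estimators across bandwidths, estimates no nuisances, and adapts to unknown smoothness. For Hölder policy classes we find the exact exponent, which has a phase transition. We also show that maximizing a doubly robust kernel estimator can be polynomially suboptimal at every bandwidth, and we give a doubly robust version of our learner with constants polynomial in the horizon.

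## 1 Introduction

In medicine and other fields where experiments are costly, decision rules must be learned from logged data. The action is often continuous and the rule to be deployed is deterministic. The logged action then almost never equals the prescribed one, so ordinary importance sampling is unavailable.

Kallus and Uehara (2020) address this in Markov decision processes (MDPs) by kernel smoothing. Their marginal estimators attain mean-squared errors $n^{-4/5}$ for the value and $n^{-4/7}$ for the gradient of one policy, given good estimates of $q$-functions and marginal density ratios. With cumulative weights in place of marginal ratios, their value rate falls to $n^{-4/(H+4)}$ at horizon $H$.

The purpose of such estimators is to choose a policy. To our knowledge, the best achievable regret for a general class $\Pi$ of deterministic policies has not been characterized, even for $H=1$.

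In this paper we characterize it. Let actions have dimension $m$, let the MDP have smoothness $\beta>1$ in the action, and let $\mathrm{fat}(\delta)$ be the fat-shattering dimension of $\Pi$ at scale $\delta$. Define

$$
h(\delta)=\min\Big\{1,\frac{\mathrm{fat}(\delta)}{n}\Big\}^{\frac1{2\beta+m}},
\qquad
\Psi_n(\Pi)=\sup_{\delta\ge 1/n}\ \min\big\{h(\delta)^{\beta},\ \delta\,h(\delta)^{\beta-1}\big\}.
\tag{1}
$$

We prove that the minimax regret $\mathcal R_n(\Pi)$ satisfies

$$
\frac{c\,\Psi_n(\Pi)}{(\log n)^2}\ \le\ \mathcal R_n(\Pi)\ \le\ C(\log n)^{H+2}\Big\{\Psi_n(\Pi)+\frac1n\Big\},
\tag{2}
$$

with constants that depend on neither $\Pi$ nor the state spaces.

The quantities $h(\delta)^\beta$ and $h(\delta)^{\beta-1}$ are the errors of kernel value estimation and kernel gradient estimation from $n/\mathrm{fat}(\delta)$ observations. Two policies at distance $\delta$ can be compared either by estimating both values or by estimating the slope between them. Formula (2) says that the better of these two comparisons, at the hardest scale, determines the regret. Table 1 shows the consequences for nonparametric classes.

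**Table 1.** Regret $n^{-\text{exponent}}$ for $m=1$ and classes with metric entropy $\delta^{-p}$, ignoring logarithms. The first two rows insert this entropy into the published bounds; the second uses sieves of dimension $\delta^{-p}$ and approximation error $\delta$. New results are in bold.

| Method | Horizon | Exponent |
|---|---|---|
| Kernel maximizer (Kallus and Zhou, 2018; $\beta=2$) | $1$ | $1/(2\max\{p,2\})$ |
| Penalized sieve (Ai et al., 2024) | $1$ | $\beta/(2\beta+1+\beta p)$ |
| **Best single bandwidth, $p>2$** (Theorem 2) | $1$ | at most $\beta/(\beta p+p+1)$ |
| **Chained learner** (Theorem 4) | any | $\min\{\beta/(2\beta+1+p),\,1/p\}$ |
| **Lower bound** (Theorem 4) | any | $\min\{\beta/(2\beta+1+p),\,1/p\}$ |

## 2 Preliminaries

**Problem set up.** We consider an MDP of horizon $H$ with states $s_t$ in standard Borel spaces $\mathcal S_t$, actions $a_t\in[0,1]^m$, and rewards $r_t\in[0,1]$. Write $\bar r_t(s,a)$ for the mean reward and $P_tf(s,a)=\mathbb E[f(s_{t+1})\mid s_t=s,a_t=a]$.

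A deterministic policy is a tuple $\tau$ of measurable maps $\tau_t:\mathcal S_t\to[0,1]^m$. Its value is $J(\tau)=\mathbb E_\tau[\sum_t r_t]$ and its $q$-functions are $q^\tau_t$. On actions, $|\cdot|$ is the maximum norm, and $\|\tau-\tau'\|=\max_t\sup_s|\tau_t(s)-\tau'_t(s)|$.

The data are $n\ge4$ independent trajectories $(S_t,A_t,R_t)_{t\le H}$ from a behavior policy with densities $1/C_1\le\pi^b_t(a\mid s)\le C_1$. The behavior policy is known, except in Section 4.2. Expectations without subscripts are taken under it, and $\mathbb P_n$ is the empirical average.

Let $\|f\|_\beta$ be the Hölder norm. With $r=\lceil\beta\rceil-1$, this is the largest among the sup norms of the partial derivatives of order at most $r$ and the $(\beta-r)$-Hölder constants of those of order $r$. Fix $\beta>1$ and $G\ge1$. The model $\mathcal M$ consists of all MDPs such that, for all $t$, $s$ and bounded measurable $f$,

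$$
\|\bar r_t(s,\cdot)\|_\beta\le G,\qquad \|P_tf(s,\cdot)\|_\beta\le G\|f\|_\infty .
\tag{3}
$$

The density conditions in Section 4 of Kallus and Uehara (2020) imply (3) with $\beta=3$. We assume no regularity in the state and no bound on marginal density ratios.

For a policy class $\Pi$, the minimax regret is

$$
\mathcal R_n(\Pi)=\inf_{\hat\tau}\ \sup_{M\in\mathcal M}\ \mathbb E\Big[\sup_{\tau\in\Pi}J(\tau)-J(\hat\tau)\Big],
$$

where $\hat\tau$ ranges over possibly randomized learners with values in $\Pi$. We take suprema and selections over $\Pi$ to be measurable, as they are for countable classes.

States $s^1,\dots,s^D\in\mathcal S_t$ are *$\delta$-shattered* in action coordinate $\nu$ if there are levels $y_1,\dots,y_D$ with the following property: for every $\sigma\in\{\pm1\}^D$, some $\tau\in\Pi$ has $\sigma_i\{\tau_{t,\nu}(s^i)-y_i\}\ge\delta$ for all $i$. We let $\mathrm{fat}(\delta)\in\{0,1,\dots,\infty\}$ be the supremum of such $D$ over all $t$ and $\nu$.

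Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,G,m,C_1,H$ and the kernel.

**Integral kernels.** We use a kernel that remains valid on the boundary of the action set. Fix an integer $r_0\ge\beta-1$ and a smooth probability density $\omega$ with compact support in $(0,1)^m$. Let $(e_i)$ be an orthonormal basis in $L_2(\omega)$ of the polynomials of degree at most $r_0$. For $0<h\le1$ and $x\in[0,1]^m$, put

$$
K_h(a,x)=h^{-m}\omega(u)\sum_i e_i(u)e_i(x),\quad u=\frac{a-(1-h)x}{h},
\qquad T_hf(x)=\int K_h(a,x)f(a)\,\mathrm da .
$$

The increments between dyadic bandwidths are $\Delta_0=K_1$ and $\Delta_j=K_{2^{-j}}-K_{2^{1-j}}$ for $j\ge1$.

**Background on Offline Policy Learning.** With two actions, the VC dimension governs minimax regret (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). With continuous actions and $H=1$, Chen et al. (2016) and Kallus and Zhou (2018) give regret upper bounds. The closest work is Ai et al. (2024), whose bound is of order $\sqrt{\mathrm{VC}/(nh)}+h^\beta$ plus a sieve approximation error. Demirer et al. (2019) obtain parametric rates when the dependence on the action has a known form, and Krishnamurthy et al. (2020) study smoothing online. For $H>1$, fitted $q$-iteration has guarantees under function approximation and coverage conditions (Antos et al., 2007; Haußmann et al., 2026). The latter paper proves matching exponents $\beta/(2\beta+m)$ for $\beta\le2$ and Bellman-complete classes of polylogarithmic entropy.

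Several of our tools are borrowed. Fat-shattering is due to Kearns and Schapire (1994), and we use the covering bound and counting argument of Alon et al. (1997). Chaining is used inside an algorithm by Cesa-Bianchi et al. (2017) and Bartl and Mendelson (2025). Products of increments come from sparse grids (Smolyak, 1963) and multi-index Monte Carlo (Haji-Ali et al., 2016), and thresholding comes from Donoho and Johnstone (1994). The rate $n^{-1/p}$ is familiar from misspecified regression (Rakhlin et al., 2017).

## 3 Bandit Setting, $H=1$

Both terms in (1) already arise in one-step problems, so we begin there. All proofs are in the appendix.

### 3.1 A Lower Bound for Every Class

**Theorem 1.** *For every class $\Pi$, $\ \mathcal R_n(\Pi)\ge c\,\Psi_n(\Pi)/(\log n)^2$. This holds for $H=1$ and for every larger $H$.*

**Remark 1.** The hard instances place a perturbation of width $h$ and height $h^\beta$ at each shattered state. If $\delta\ge h$, the class can collect the full height. If $\delta<h$, shattering guarantees only a move of length $\delta$ along a slope of size $h^{\beta-1}$. The second case needs care, because $\Pi$ may also contain policies that move much farther than $\delta$, and a learner could use them to amplify weak information.

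### 3.2 Learning with One Bandwidth and with Many

The natural learner maximizes a kernel estimate of the value. Let $m=1$, and let $\zeta$ be any continuously differentiable kernel on $\mathbb R$, supported in $[-1,1]$, with $\int\zeta=1$. Put $\zeta_h(u)=\zeta(u/h)/h$. Given the *true* nuisances, the case-$\mathcal K$ estimator of Kallus and Uehara (2020) is

$$
\hat J^{\mathcal K}_h(\tau)=\mathbb P_n\Big[\frac{\zeta_h(A-\tau(S))\{R-q(S,A)\}}{\pi^b(A\mid S)}+\int\zeta_h(a-\tau(S))\,q(S,a)\,\mathrm da\Big].
$$

Let $N(\delta)$ be the size of a smallest subset of $\Pi$ that is a $\delta$-net in $\|\cdot\|$.

**Theorem 2.** *Let $p>2$ and let $\pi^b$ be uniform. There is a class with $\log N(\delta)=O(\delta^{-p})$ such that, for every $h\in[1/n,1/16]$, any maximizer of $\hat J_h^{\mathcal K}$ has worst-case regret at least $c\,n^{-\beta/(\beta p+p+1)}$. Here $c$ may depend on $p$ and $\zeta$.*

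By Theorem 4 below, this is polynomially suboptimal for every $p>2$. For $\beta=2$ and $p=6$, it is $n^{-2/19}$ where $n^{-1/6}$ is attainable.

The remedy is to use a different bandwidth at each scale of the class. Put $\delta_k=2^{-k}$ and $L=\lceil\log_2n\rceil$. A *chain* assigns to each $\tau\in\Pi$ policies $\tau^0,\dots,\tau^L$, not necessarily in $\Pi$, such that:

- $\tau^0$ is the same for all $\tau$;
- $\|\tau^k-\tau^{k-1}\|\le3\delta_k$;
- the *link* $(\tau^k,\tau^{k-1})$ takes a finite number $N_k$ of values as $\tau$ varies.

For example, the *net chain* takes $\tau^k$ to be a nearest point in a smallest $\delta_k$-net. For any chain, define

$$
\eta_k=\frac{\log N_k+(H+2)\log n}{n},\qquad h_k=\min\{1,\eta_k\}^{1/(2\beta+m)}.
\tag{4}
$$

Suppose we estimate $J(\tau^k)-J(\tau^{k-1})$ using the same bandwidth $h$ at both ends. The bias $h^\beta$ and the uniform stochastic error $(\eta_k/h^m)^{1/2}$ then both shrink by the factor $\min\{1,\delta_k/h\}$. They balance at $h=h_k$, where the error is $\min\{h_k^\beta,\delta_kh_k^{\beta-1}\}$. Fine links are more numerous, so finer details of the policy call for *wider* kernels.

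## 4 Offline RL with Deterministic Policies

### 4.1 Learning without Nuisance Estimation

A product of $H$ kernels of bandwidth $h$ has variance of order $h^{-mH}$, which would put $H$ in the exponent. We avoid this by expanding each factor into increments. Under (3), the smoothness gains from different time steps multiply, so products with several narrow factors can be dropped.

For $t\le H$ and $j\in\{0,1,\dots\}^t$, write $|j|=\sum_uj_u$ and define

$$
\phi_{t,j}(\tau)=R_t\prod_{u=1}^t\frac{\Delta_{j_u}(A_u,\tau_u(S_u))}{\pi^b_u(A_u\mid S_u)},
$$

$$
\rho_{k,j}=\min\{1,\delta_k2^{\max_uj_u}\},\qquad
\lambda_{k,j}=3C_0\,\rho_{k,j}\,(2^{m|j|}\eta_k)^{1/2}.
$$

Here $C_0$ is the constant of Lemma 2, which depends only on the kernel, $m$, $H$ and $C_1$. With $[x]_\lambda=x\,\mathbf 1\{|x|>\lambda\}$, the *chained estimator* of $J(\tau)-J(\tau^0)$ is

$$
\hat J(\tau)=\sum_{k=1}^L\sum_{t=1}^H\ \sum_{j:\,2^{m|j|}\eta_k\le1}
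\Big[\mathbb P_n\{\phi_{t,j}(\tau^k)-\phi_{t,j}(\tau^{k-1})\}\Big]_{2\lambda_{k,j}} .
\tag{5}
$$

It takes finitely many values, and the *chained learner* returns a maximizer over $\Pi$.

A general class has no finite nets in $\|\cdot\|$, so we build its chain from data. Split the sample into halves $\mathcal U_1,\mathcal U_2$ and fix $\tau^0\in\Pi$. Measure the distance between two policies by their largest discrepancy at the states in $\mathcal U_1$. For each $k$, take a maximal subset of $\Pi$ that contains $\tau^0$ and has pairwise distances greater than $\delta_k/2$. Let $\tilde\tau^k$ be its member nearest to $\tau$, and set

$$
\tau^k=\tau^{k-1}+\mathrm{clip}_{[-3\delta_k,\,3\delta_k]}(\tilde\tau^k-\tau^{k-1}),
\tag{6}
$$

clipping at each state and in each coordinate. We call this the *empirical chain*. We then compute (4) and (5) on $\mathcal U_2$.

**Theorem 3.** *For every $H$ and every class $\Pi$, the chained learner with the empirical chain satisfies*

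$$
\sup_{M\in\mathcal M}\mathbb E\Big[\sup_{\tau\in\Pi}J(\tau)-J(\hat\tau)\Big]\le C(\log n)^{H+2}\Big\{\Psi_n(\Pi)+\frac1n\Big\}.
$$

Together with Theorem 1, this proves (2). The learner uses neither $\beta$ nor $G$, so the bound holds simultaneously for all $1<\beta\le r_0+1$.

**Corollary 1.** *$\mathcal R_n(\Pi)\to0$ if and only if $\mathrm{fat}(\delta)<\infty$ for every $\delta>0$.*

**Remark 2 (Examples).** Take $m=1$ and ignore logarithms. Monotone rules of a scalar state have $\mathrm{fat}(\delta)\asymp\delta^{-1}$ and minimax regret $n^{-\beta/(2\beta+2)}$. The rules $\tau_t(s)=(1+\langle\theta_t,s\rangle)/2$, with $\theta_t$ and $s$ in the unit ball of an infinite-dimensional Hilbert space, have $\mathrm{fat}(\delta)\asymp\delta^{-2}$ and minimax regret $n^{-\beta/(2\beta+3)}$. For $\beta=2$ this is $n^{-2/7}$ at every horizon, whereas the bound of Kallus and Zhou (2018) gives $n^{-1/4}$ at $H=1$.

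Under polynomial entropy the logarithms disappear, except possibly at the critical value

$$
p^*=\frac{2\beta+m}{\beta-1}.
$$

**Theorem 4.** *Let $\epsilon_n=n^{-\beta/(2\beta+m+p)}+n^{-1/p}$.*

*(i) If $\log N(\delta)\le C_\Pi\delta^{-p}$ for all $\delta\le1$, the chained learner with the net chain has regret at most $C\epsilon_n$ when $p\ne p^*$, and at most $C\epsilon_n\log n$ when $p=p^*$.*

*(ii) Let $\mathcal S_t=[0,1]^d$, and let $\Pi$ contain all policies whose coordinates satisfy $\|\tau_{t,\nu}\|_\alpha\le1$. Then (i) applies with $p=d/\alpha$, and $\mathcal R_n(\Pi)\ge c\,\epsilon_n$. For $p\le p^*$, this lower bound also holds for learners that may return policies outside $\Pi$.*

*The constants may also depend on $C_\Pi,p,d,\alpha$.*

**Remark 3 (Phase transition).** For $p>p^*$ the minimax regret is of order $n^{-1/p}$, which involves neither the action dimension nor the smoothness. For such classes, having to smooth a deterministic policy costs nothing in the rate. For $m=1$, the threshold is $p^*=5$ when $\beta=2$ and $p^*=7/2$ when $\beta=3$.

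**Remark 4 (Curse of horizon).** The exponents above are free of $H$, but the constants are not, and some exponential dependence is unavoidable over $\mathcal M$. Take $m=1$, uniform $\pi^b$, and $G$ a large constant. Let the process survive each of the first $H-1$ steps with a smooth probability that equals $1$ at $a=0$ and $0$ for $a\ge1/2$. Survivors receive a final reward that is either always $a_H$ or always $1-a_H$. Let $\Pi$ contain the two policies that play $0$ until the last step and then play $0$ or $1$. If $n\le2^{H-2}$, the data contain no survivor with probability at least $1/2$, so $\mathcal R_n(\Pi)\ge1/4$.

### 4.2 Doubly Robust Learning

With nuisance estimates, chaining also handles an unknown behavior policy and gives polynomial constants. Let $w_t^\tau$ be the density of the law of $s_t$ under $\tau$ with respect to its law under $\pi^b$. It exists by Lemma 3.

Let $\hat\pi^b_t$, $\hat w^\tau_t$ and $\hat q^\tau_t$ be fitted on independent data, on which we condition. Put $\hat v_t^\tau(s)=\hat q_t^\tau(s,\tau_t(s))$ and $\hat v^\tau_{H+1}=0$. We use a variant of the marginal estimating function of Kallus and Uehara (2020),

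$$
\varphi_h(\tau)=\hat v_1^\tau(S_1)+\sum_{t=1}^H\frac{\hat w^\tau_t(S_t)K_h(A_t,\tau_t(S_t))}{\hat\pi^b_t(A_t\mid S_t)}
\big\{R_t+\hat v^\tau_{t+1}(S_{t+1})-\hat q^\tau_t(S_t,A_t)\big\}.
$$

With the net chain, let $\hat\tau$ maximize $\sum_{k=1}^L\mathbb P_n\{\varphi_{h_k}(\tau^k)-\varphi_{h_k}(\tau^{k-1})\}$ over $\Pi$. The nuisance errors are

$$
\varepsilon_w=\sup_{t,\tau}\mathbb E\Big[\sup_a\Big|\hat w_t^\tau(S_t)\frac{\pi^b_t(a\mid S_t)}{\hat\pi^b_t(a\mid S_t)}-w_t^\tau(S_t)\Big|\Big],
\qquad
\varepsilon_q=\sup_{t,\tau}\|\hat q^\tau_t-q^\tau_t\|_\infty .
$$

**Theorem 5.** *Suppose $N(\delta)<\infty$ for all $\delta$ and $\hat\pi^b_t\ge1/C_1$. Suppose also that, for some $\Lambda\ge1$ and all $t,s$, the maps $\tau\mapsto\hat w_t^\tau(s)$ and $\tau\mapsto\hat q_t^\tau(s,\cdot)$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $(\Pi,\|\cdot\|)$, with $\hat q_t^\tau(s,\cdot)$ measured in $\|\cdot\|_\beta$. Then the regret of $\hat\tau$ is at most*

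$$
CH^2\Lambda^2\Big\{\sum_{k=1}^L\min\{h_k^\beta,\delta_kh_k^{\beta-1}\}+\frac1n\Big\}+CH\varepsilon_w\varepsilon_q\log n,
$$

*where $C$ does not depend on $H$.*

Under the entropy condition of Theorem 4, the sum has the rate stated there. That rate is therefore retained whenever $\varepsilon_w\varepsilon_q=O(\epsilon_n/\log n)$.

## 5 Conclusion and Future Work

The value rate, the gradient rate and the fat-shattering dimension determine, up to logarithms, how well any class of deterministic policies can be learned offline. The resulting exponents do not depend on the horizon.

Three questions remain. The logarithmic factors in (2) are not optimized. We have not determined the rate for learners allowed to leave a Hölder class when $p>p^*$. Finally, our learners search over nets and are not computationally efficient. A gradient method that widens its bandwidth as it fits finer features of the policy may be a practical substitute.

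## A Notation

| Symbol | Meaning |
|---|---|
| $g(x)$ | $x$ for $0\le x\le1$, and $(1+\log x)^{H-1}$ for $x>1$ |
| $F(\delta,h)$ | $h^\beta g(\delta/h)$, the error on one link |
| $\psi$ | a smooth function $\mathbb R^m\to[0,1]$, equal to $1$ on $[-1,1]^m$ and $0$ outside $[-2,2]^m$ |
| $\chi$ | a smooth function $[0,1]\to[0,1]$, equal to $1$ on $[0,3/8]$ and $0$ on $[1/2,1]$ |
| $u\circ\sigma$ | coordinatewise product |

The function $g$ is nondecreasing, and $g(zx)\le Czg(x)$ for $z\ge1$. Since $\beta>1$, it follows that $F(\delta,h)\le CF(\delta,h')$ whenever $h$ is at most a constant multiple of $h'$. For $\delta,h\in(0,1]$ we also have $\delta h^\beta\le F(\delta,h)\le C\delta h^{\beta-1}$.

## B Omitted Proofs

### B.1 Auxiliary Lemmas

By (3), $\|q_t^{\tau'}(s,\cdot)\|_\beta\le GH$. The performance difference identity therefore gives

$$
|J(\tau)-J(\tau')|=\Big|\sum_t\mathbb E_\tau\big[q_t^{\tau'}(s_t,\tau_t(s_t))-q_t^{\tau'}(s_t,\tau'_t(s_t))\big]\Big|
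\le mGH\sum_t\mathbb E_\tau|\tau_t(s_t)-\tau_t'(s_t)| .
\tag{7}
$$

**Lemma 1.** *$K_h(\cdot,x)$ is supported in $\{a\in[0,1]^m:|a-x|\le h\}$, with $|K_h|\le Ch^{-m}$ and $|\nabla_xK_h|\le Ch^{-m-1}$. The function $T_hf-f$ is bounded by $C\|f\|_\beta h^\beta$ and is Lipschitz with constant $C\|f\|_\beta h^{\beta-1}$. These constants do not depend on $H$.*

*Proof.* The first claims follow from the definition, since $a=(1-h)x+hu$ with $u\in(0,1)^m$.

Let $Q$ be a polynomial of degree at most $r_0$. Then so is $u\mapsto Q((1-h)x+hu)$. By orthonormality, $T_hQ(x)$ is the value of this polynomial at $u=x$, so $T_hQ=Q$.

Fix $x$ and let $Q$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\beta\rceil-1\ge1$. Then $T_hf-f=T_h(f-Q)-(f-Q)$. The function $f-Q$ and its gradient vanish at $x$, and $|f-Q|\le C\|f\|_\beta h^\beta$ within distance $h$ of $x$. Integrating this bound against $|K_h(\cdot,x)|$ and $|\nabla_xK_h(\cdot,x)|$ bounds $T_hf-f$ and its gradient at $x$. ∎

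**Lemma 2.** *For every policy, $J(\tau)=\sum_t\sum_j\mathbb E\phi_{t,j}(\tau)$, and the series converges absolutely. If $\|\tau-\tau'\|\le3\delta_k$, then $X=\phi_{t,j}(\tau)-\phi_{t,j}(\tau')$ satisfies*

$$
|\mathbb EX|\le C\rho_{k,j}2^{-\beta|j|},\qquad |X|\le C_0\rho_{k,j}2^{m|j|},\qquad \mathbb EX^2\le C_0^2\rho_{k,j}^22^{m|j|}.
$$

*Proof.* **Mean part.** Define

$$
Q^\tau_{u,i}f(s)=\int\Delta_i(a,\tau_u(s))P_uf(s,a)\,\mathrm da,\qquad
r^\tau_{t,i}(s)=\int\Delta_i(a,\tau_t(s))\bar r_t(s,a)\,\mathrm da .
$$

By (3) and Lemma 1, the operator norms on bounded functions satisfy

$$
\|Q^\tau_{u,i}\|\le C2^{-\beta i},\qquad \|Q^\tau_{u,i}-Q^{\tau'}_{u,i}\|\le C2^{-\beta i}\min\{1,\delta_k2^i\}.
$$

The same bounds hold for $r^\tau_{t,i}$ in the sup norm. Moreover, $\sum_iQ_{u,i}^\tau$ converges in norm to the transition operator of $\tau$ at step $u$, and $\sum_ir^\tau_{t,i}(s)=\bar r_t(s,\tau_t(s))$. Integrating out the actions backward in time gives

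$$
\mathbb E\phi_{t,j}(\tau)=\mathbb E\big[Q^\tau_{1,j_1}\cdots Q^\tau_{t-1,j_{t-1}}r^\tau_{t,j_t}(S_1)\big].
$$

Summing over $j$ and $t$ proves the expansion. Replacing $\tau$ by $\tau'$ one factor at a time proves the bound on $\mathbb EX$.

**Variance part.** The same replacement writes $X$ as a sum of $t$ terms of the form $R_t\prod_uf_u(A_u,S_u)/\pi^b_u(A_u\mid S_u)$. By Lemma 1, $|f_u|\le C2^{mj_u}$, and $f_u(\cdot,s)$ is supported on a set of volume at most $C2^{-mj_u}$. In each term, one factor is a difference and is smaller by a further $C\rho_{k,j}$. This gives the bound on $|X|$.

Given the past and $S_u$, the second moment of the $u$-th factor is $\int f_u^2/\pi^b_u\,\mathrm da\le C2^{mj_u}$, with a further $C\rho_{k,j}^2$ for the difference. Bounding $R_t$ by $1$ and conditioning successively bounds $\mathbb EX^2$. This part uses neither $\beta$ nor $G$. ∎

The next lemma shows that smoothness in the action implies a form of state coverage.

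**Lemma 3.** *For every policy $\tau$ and measurable $B\subseteq\mathcal S_t$,*

$$
\mathbb P_\tau(s_t\in B)\le C\,\mathbb P(S_t\in B)^{\beta/(2\beta+m)}.
$$

*Proof.* Let $\gamma=\mathbb P(S_t\in B)$ and $\theta=\beta/(2\beta+m)$. The case $t=1$ is immediate. Otherwise, the expansion in Lemma 2 gives

$$
\mathbb P_\tau(s_t\in B)=\sum_{j\in\{0,1,\dots\}^{t-1}}\mathbb E\Big[\mathbf 1_B(S_t)\prod_{u<t}\frac{\Delta_{j_u}(A_u,\tau_u(S_u))}{\pi_u^b(A_u\mid S_u)}\Big].
$$

Each term is at most $C2^{-\beta|j|}$ by the operator bounds, and at most $C\gamma2^{m|j|}$ by the bound on the weights. It is therefore at most $C\gamma^\theta2^{\{m\theta-\beta(1-\theta)\}|j|}$. This is summable because $\theta<\beta/(\beta+m)$. ∎

Call level $k$ of a chain *trivial* if $\tau^k=\tau^{k-1}$ for all $\tau$.

**Lemma 4.** *For any chain independent of the sample used in (5), with probability at least $1-2H/n$,*

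$$
\sup_{\tau\in\Pi}\big|\hat J(\tau)-J(\tau^L)+J(\tau^0)\big|\le C\sum_{k\text{ nontrivial}}F(\delta_k,h_k).
$$

*Proof.* Trivial levels contribute no error. Consider a term $\mathbb P_nX$ of (5) at level $k$. Since $2^{m|j|}\eta_k\le1$, Bernstein's inequality and Lemma 2 give $|\mathbb P_nX-\mathbb EX|\le\lambda_{k,j}$, except with probability $2e^{-n\eta_k}$. Level $k$ has at most $N_kH(1+\log_2n)^H\le N_kHn^H$ distinct terms, and $L\le n$. By (4), all these bounds hold together with probability at least $1-2H/n$. We work on this event.

If a term survives thresholding, then $|\mathbb EX|>\lambda_{k,j}$ and its error is at most $\lambda_{k,j}$. If it does not, its error is $|\mathbb EX|\le3\lambda_{k,j}$. In both cases the error is at most

$$
3\min\{|\mathbb EX|,\lambda_{k,j}\}\le C\rho_{k,j}\min\big\{2^{-\beta|j|},(2^{m|j|}\eta_k)^{1/2}\big\}.
$$

The right side also bounds $|\mathbb EX|$ for the omitted indices, for which $2^{m|j|}\eta_k>1$.

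Now group the indices by $\ell=|j|$. For $t\ge2$, at most $t(i+1)^{t-2}$ of them have $\max_uj_u=\ell-i$. Hence

$$
\sum_{|j|=\ell}\rho_{k,j}\le\sum_{i\ge0}t(i+1)^{t-2}\min\{1,\delta_k2^{\ell-i}\}\le Cg(\delta_k2^\ell).
$$

The final bound is immediate for $t=1$. The error on a link of level $k$ is thus at most

$$
C\sum_{\ell\ge0}g(\delta_k2^\ell)\min\big\{2^{-\beta\ell},(2^{m\ell}\eta_k)^{1/2}\big\}.
$$

If $2^\ell<1/h_k$, then $\eta_k=h_k^{2\beta+m}$ and the summand is at most $F(\delta_k,h_k)(h_k2^\ell)^{m/2}$. If $2^\ell\ge1/h_k$, it is at most $CF(\delta_k,h_k)(h_k2^\ell)^{1-\beta}$. Both series are geometric, so the link error is at most $CF(\delta_k,h_k)$. Summing over $k$ completes the proof. ∎

### B.2 Proof of Theorem 1

**A Bayes bound.** Fix a time $t$, distinct states $s^1,\dots,s^D\in\mathcal S_t$, and functions $f_i$ with $\|f_i\|_\beta\le1/4$. For $\sigma\in\{\pm1\}^D$, define an MDP as follows. The state at time $t$ is uniform on these $D$ states, regardless of the past. The reward at $(s^i,a)$ is Bernoulli with mean $1/2+\sigma_if_i(a)$. At all other times the state is fixed and the reward is zero. This MDP lies in $\mathcal M$.

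Draw $\sigma$ uniformly, let $b=\mathbb E[\sigma\mid\text{data}]$, and put

$$
\Phi(z)=\sup_{\tau\in\Pi}\frac1D\sum_{i=1}^Dz_if_i(\tau_t(s^i)).
$$

The best value in $\Pi$ is $1/2+\Phi(\sigma)$. The posterior mean value of any output in $\Pi$ is at most $1/2+\Phi(b)$. Therefore

$$
\mathcal R_n(\Pi)\ge\mathbb E\Phi(\sigma)-\mathbb E\Phi(b).
\tag{8}
$$

We use three facts.

(a) Given all states and actions, the $b_i$ are independent and symmetric, and $b_i=0$ if $s^i$ is unvisited. This holds because the likelihood factorizes over $i$ and is unchanged when $\sigma_i$ and all rewards at $s^i$ are flipped.

(b) $\Phi$ is convex and positively homogeneous. Hence $u\mapsto\mathbb E\Phi(u\circ\sigma)$ is convex and even in each coordinate, and so it is nondecreasing in each $|u_i|$.

(c) We have $b_i=\tanh(Z_i/2)$, where $Z_i$ is the sum over the sample of

$$
\mathbf 1\{S_t=s^i\}\log\frac{1+2(2R_t-1)f_i(A_t)}{1-2(2R_t-1)f_i(A_t)} .
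$$

Given $\sigma$, these terms are i.i.d. and bounded by $C\|f_i\|_\infty$. Since $\mathbb E[2R_t-1\mid\sigma,S_t=s^i,A_t]=2\sigma_if_i(A_t)$, both the absolute mean and the variance of $Z_i$ given $\sigma$ are at most $CnD^{-1}\int f_i^2$.

**Localizing the shattering.** Fix $\delta\ge1/n$ with $\mathrm{fat}(\delta)\ge1$, and let $D_0=\min\{\mathrm{fat}(\delta),n\}$. Take $D_0$ states that are $\delta$-shattered at time $t$ in coordinate $\nu$, with levels $y_i$ and witnessing policies $\tau^\sigma$. Partition $[0,1]^m$ into $n^m$ cells of side $1/n$.

A *configuration* is a set $I$ of indices together with cells $(E_i^{+},E_i^{-})_{i\in I}$. A set $V\subseteq\{\pm1\}^{D_0}$ *realizes* it if every sign pattern on $I$ extends to some $\sigma\in V$ with $\tau_t^\sigma(s^i)\in E_i^{\sigma_i}$ for all $i\in I$. Let $\#(V)$ count the configurations that $V$ realizes, including the empty one. Put $W=3D_0n^{2m}$. Following the counting argument of Alon et al. (1997), we show by induction that

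$$
\#(V)\ge|V|^{1/\log_2W}\qquad\text{for nonempty }V.
$$

This is clear for $|V|=1$. Otherwise, form at least $|V|/3$ disjoint pairs from $V$. Each pair differs at some index $i$, and so determines a triple $(i,E^+,E^-)$. Some triple occurs for at least $|V|/W$ pairs. For that triple, both sets

$$
V^\pm=\{\sigma\in V:\sigma_i=\pm1,\ \tau^\sigma_t(s^i)\in E^\pm\}
$$

are nonempty proper subsets of $V$ of size at least $|V|/W$.

A configuration realized by $V^+$ or $V^-$ omits $i$ and is realized by $V$. A configuration realized by both can also be extended by $(i,E^+,E^-)$. Thus $\#(V)\ge\#(V^+)+\#(V^-)\ge2(|V|/W)^{1/\log_2W}$, which proves the claim.

There are at most $W^D$ configurations with $|I|\le D$. Taking $V=\{\pm1\}^{D_0}$, we obtain a realized configuration of size

$$
D\ge D_0/(\log_2W)^2\ge cD_0/(\log n)^2 .
$$

We keep only these $D\ge1$ states.

**The hard instances.** Let $h=(D/n)^{1/(2\beta+m)}$, so that $1/n\le h\le1$. Pick $z_i^\pm\in E_i^\pm$, let $\kappa=c_1/\log n$, and set

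$$
f_i(a)=\kappa h^\beta\tanh\Big(\frac{a_\nu-y_i}{h}\Big)\Big\{\psi\Big(\frac{a-z_i^+}{h}\Big)+\psi\Big(\frac{a-z_i^-}{h}\Big)\Big\}.
$$

For small $c_1$, we have $\|f_i\|_\beta\le C\kappa\le1/4$, $\|f_i\|_\infty\le2\kappa h^\beta$, and $nD^{-1}\int f_i^2\le C\kappa^2$. Because the configuration is realized, every $\sigma$ satisfies

$$
\Phi(\sigma)\ge\kappa h^\beta\tanh(\delta/h)\ge\mu:=\tfrac12\kappa\min\{h^\beta,\delta h^{\beta-1}\}.
$$

By (c) and Bernstein's inequality, for small $c_1$,

$$
\mathbb P(|b_i|>1/2)=\mathbb P(|Z_i|>\log3)\le2e^{-c/\kappa}\le1/(16n).
$$

Let $b_i'=b_i\mathbf 1\{|b_i|\le1/2\}$. By (a) and (b), $\mathbb E\Phi(b')\le\mathbb E\Phi(\sigma)/2$. Also $\mathbb E\Phi(b-b')\le\kappa h^\beta/(8n)\le\mu/4$, because $\delta/h\ge1/n$. As $\Phi$ is subadditive, (8) gives

$$
\mathcal R_n(\Pi)\ge\tfrac12\mathbb E\Phi(\sigma)-\mu/4\ge\mu/4 .
$$

Finally, $h\ge c\,h(\delta)(\log n)^{-2/(2\beta+m)}$, so $\mu\ge c(\log n)^{-2}\min\{h(\delta)^\beta,\delta h(\delta)^{\beta-1}\}$. Take the supremum over $\delta$. ∎

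### B.3 Proof of Theorem 2

Let $\mathcal S=[0,1]$. The class consists of the constant policy $1/4$ and all maps $\tau:[0,1]\to[5/8,7/8]$ with $|\tau(s)-\tau(s')|\le|s-s'|^{1/p}$. We call the latter *upper policies*. The ball of $\alpha$-Hölder functions on $[0,1]^d$ has sup-norm entropy $O(\delta^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log N(\delta)=O(\delta^{-p})$.

**Bias part.** Let the reward be noiseless and equal to

$$
q(s,a)=\tfrac12+\kappa(\epsilon h)^\beta\Big\{\psi\Big(\frac{a-1/4}{\epsilon h}\Big)+\frac{1-\chi(a)}2\Big\},
$$

with small constants $\kappa,\epsilon$. Measure values above $1/2$ in units of $\kappa(\epsilon h)^\beta$. Every upper policy has true and estimated value $1/2$. The constant policy has true value $1$ and estimated value at most $4\epsilon\|\zeta\|_\infty<1/2$. The regret is therefore at least $ch^\beta$.

**Variance part.** Choose $c_2\in(0,1]$ and an interval $[u_0,u_0+2c_2]\subseteq[-1,1]$ on which $|\zeta'|\ge c_2$. Put $D=\lceil6nh\rceil$ and $\delta=c_2\min\{h,D^{-1/p}\}$. Let $S$ be uniform on $\{1/D,\dots,1\}$. By linear interpolation, every assignment of the values $3/4$ and $3/4+\delta$ to these states extends to an upper policy.

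Let $q=1/2+\epsilon\chi(a)$, with $\epsilon$ chosen below. The reward is noiseless for $a\le1/2$ and Bernoulli for $a>1/2$. The constant policy has true and estimated value $1/2+\epsilon$, and all upper policies have true value $1/2$. Define

$$
U_i=\mathbb P_n\big[\mathbf 1\{S=i/D\}\,\zeta_h(A-3/4)\,(R-1/2)\big],
$$

and define $V_i$ in the same way with $3/4+\delta$ in place of $3/4$. Some upper policy has estimated value

$$
\tfrac12+\sum_i\max\{U_i,V_i\}=\tfrac12+\tfrac12\sum_i(U_i+V_i)+\tfrac12\sum_i|U_i-V_i| .
$$

Let $T$ count the observations that have $(A-3/4)/h\in[u_0+c_2,u_0+2c_2]$ and share their state with no other observation whose action lies in $[3/4-h,3/4+2h]$. Each contributes at least $c_2\delta/(2nh^2)$ to $\sum_i|U_i-V_i|$. Also

$$
\mathbb ET\ge c_2nh(1-3nh/D)\ge c_2nh/2,\qquad \mathbb ET^2\le nh+(nh)^2\le2(nh)^2 .
$$

By the Paley–Zygmund inequality, $\sum_i|U_i-V_i|\ge c\delta/h$ with probability at least $c$.

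Flipping all Bernoulli rewards preserves this sum and negates $\sum_i(U_i+V_i)$. Hence, with probability at least $c/2$, some upper policy has estimated value at least $1/2+c\delta/(2h)$. Taking $\epsilon$ to be a small multiple of $\delta/h$ gives regret at least $c\min\{1,n^{-1/p}h^{-1-1/p}\}$.

**Conclusion.** Use the first instance if $h\ge n^{-1/(\beta p+p+1)}$, and the second otherwise. ∎

### B.4 Proof of Theorem 3

We write $n$ for the size of each half, which changes $h(\delta)$ by at most a constant factor. Put

$$
d_k=\mathrm{fat}(\delta_k/64),\qquad \bar h_k=\min\{1,d_k(\log n)^3/n\}^{1/(2\beta+m)} .
$$

On a trajectory, let $\mathrm{dist}(\tau,\tau')=\max_t|\tau_t(S_t)-\tau_t'(S_t)|$.

**Size of the chain.** We use the following result (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Suppose a class of $[0,1]$-valued functions has fat-shattering dimension $d\ge1$ at scale $\epsilon/4$, where $\epsilon\le1$. Then on any $n'$ points it has a maximum-norm $\epsilon$-cover of log-size at most $Cd\log^2(2n'/\epsilon)$, for an absolute constant $C$.

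Apply this with radius $\epsilon/2$ to each of the $mH$ coordinates. If a subset of $\Pi$ has pairwise distances greater than $\epsilon$ on $n'$ trajectories, its log-size is at most

$$
C\,\mathrm{fat}(\epsilon/8)\log^2(4n'/\epsilon).
\tag{9}
$$

This also holds if $\mathrm{fat}(\epsilon/8)=0$, because any two policies then differ by less than $\epsilon/4$ everywhere.

In (6), each coordinate of $\tau^k$ lies between those of $\tau^{k-1}$ and $\tilde\tau^k$, so $\tau^k$ is a policy. The link at level $k$ is determined by $\tilde\tau^1,\dots,\tilde\tau^k$. Hence $N_k$ is finite and $\log N_k\le Cd_k(\log n)^3$. Level $k$ is trivial if $d_k=0$, and otherwise $h_k\le C\bar h_k$.

**Closeness off the sample.** Let $\gamma_k=C_3d_k(\log n)^2/n$, with $C_3$ a large constant. We claim that, with probability at least $1-1/n$,

$$
\mathbb P\{\mathrm{dist}(\tau,\tilde\tau^k)>\delta_k\}\le\gamma_k\qquad\text{for all }\tau\in\Pi\text{ and }k\le L,
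\tag{10}
$$

where the inner probability is over a fresh trajectory. This is immediate for levels with $d_k=0$ or $\gamma_k\ge1$.

For any other level, suppose some pair of policies has $\mathrm{dist}\le\delta_k/2$ throughout $\mathcal U_1$ but $\mathbb P(\mathrm{dist}>\delta_k)>\gamma_k$. Draw an independent ghost sample of size $n$. Since $n\gamma_k\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, this pair has $\mathrm{dist}>\delta_k$ on at least $n\gamma_k/2$ ghost trajectories.

Replace both policies by members of a $\delta_k/8$-net on the pooled sample. The new pair has $\mathrm{dist}>3\delta_k/4$ on at least $n\gamma_k/2$ trajectories, and all of these are ghosts. Under independent random swaps between the two samples, a fixed pair has this property with probability at most $2^{-n\gamma_k/2}$. By (9), level $k$ fails with probability at most

$$
2\exp\{Cd_k(\log n)^2\}\,2^{-n\gamma_k/2}\le n^{-2}.
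$$

A union bound over $k$ proves (10).

**The end of the chain.** Let $B_{t,k}=\{s:|\tau_t(s)-\tilde\tau^k_t(s)|>\delta_k\}$, and put $\tilde\tau^0=\tau^0$. If $s$ lies in none of $B_{t,1},\dots,B_{t,k}$, then $|\tilde\tau_t^i(s)-\tilde\tau_t^{i-1}(s)|\le3\delta_i$ for all $i\le k$. No clipping has then occurred at $s$, so $\tau_t^k(s)=\tilde\tau_t^k(s)$.

Suppose instead that $k$ is the first index with $s\in B_{t,k}$. Then $\tau_t^{k-1}(s)$ is within $2\delta_k$ of $\tau_t(s)$, and the remaining steps total at most $6\delta_k$. In all cases,

$$
|\tau_t(s)-\tau^L_t(s)|\le\delta_L+8\sum_{k=1}^L\delta_k\mathbf 1\{s\in B_{t,k}\}.
$$

Combining this with (7), (10) and Lemma 3 gives

$$
|J(\tau)-J(\tau^L)|\le\frac Cn+C\sum_{k=1}^L\delta_k\bar h_k^\beta .
$$

**Conclusion.** The regret of a maximizer is at most $2\sup_\tau|\hat J(\tau)-J(\tau)+J(\tau^0)|$, and it never exceeds $H$. Apply Lemma 4 conditionally on $\mathcal U_1$, and use $\delta h^\beta\le F(\delta,h)$. The expected regret is then at most

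$$
\frac Cn+C\sum_{k\le L:\ d_k\ge1}F(\delta_k,\bar h_k).
\tag{11}
$$

For $d_k\ge1$, we have $c/n\le\bar h_k\le C(\log n)^{3/(2\beta+m)}h(\delta_k/64)$. Therefore

$$
F(\delta_k,\bar h_k)\le C(\log n)^{H-1}\min\{\bar h_k^\beta,\delta_k\bar h_k^{\beta-1}\}\le C(\log n)^{H+1/2}\{\Psi_n(\Pi)+1/n\}.
$$

The term $1/n$ covers the scales below those included in (1). Summing over the $L$ levels proves the theorem. ∎

### B.5 Proof of Corollary 1

Suppose $\mathrm{fat}$ is finite everywhere. Then $\bar h_k\to0$ for each $k$. The sum in (11) is at most $C\sum_k\delta_k\bar h_k^{\beta-1}$, which tends to zero by dominated convergence.

Suppose instead that $\mathrm{fat}(\delta)=\infty$. Apply (8) with $D$ shattered states and $f_i(a)=(a_\nu-y_i)/4$. Then $\Phi(\sigma)\ge\delta/4$, while $\Phi(b)\le n/(4D)$ by (a). Letting $D\to\infty$ gives $\mathcal R_n(\Pi)\ge\delta/4$ for every $n$. ∎

### B.6 Proof of Theorem 4

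**Upper bound.** For the net chain, $\log N_k\le2C_\Pi\delta_k^{-p}$, and (7) gives $|J(\tau)-J(\tau^L)|\le C/n$. By Lemma 4, it suffices to bound $\sum_kF(\delta_k,h_k)$.

Put $\tilde h(\delta)=\min\{1,\delta^{-p}/n\}^{1/(2\beta+m)}$ and $h_0=(\log n/n)^{1/(2\beta+m)}$. Then

$$
F(\delta_k,h_k)\le CF(\delta_k,\tilde h(\delta_k))+CF(\delta_k,h_0).
$$

The second terms sum to at most $C(\log n)^Hh_0^\beta=O(\epsilon_n)$. For the first terms, let $\delta_*=n^{-1/(2\beta+m+p)}$, which solves $\tilde h(\delta)=\delta$. There are three ranges.

1. If $\delta_k=x\delta_*$ with $x\ge1$, the term is at most $C\delta_*^\beta x^{-p\beta/(2\beta+m)}(1+\log x)^{H-1}$. These terms sum to at most $C\delta_*^\beta$.
2. If $n^{-1/p}\le\delta_k<\delta_*$, the term equals $n^{-1/p^*}\delta_k^{1-p/p^*}$. At the endpoints of the range this expression equals $n^{-1/p}$ and $\delta_*^\beta$. The geometric sum is at most $C\epsilon_n$ if $p\ne p^*$, and at most $L\epsilon_n$ if $p=p^*$.
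3. If $\delta_k<n^{-1/p}$, the term equals $\delta_k$. These terms sum to at most $2n^{-1/p}$.

This proves (i). The entropy of the Hölder class was recalled in Section B.3.

**Lower bounds.** We use the construction behind (8) at $t=1$. Summing disjoint smooth bumps of radius of order $D^{-1/d}$ shows that there is $c_4\in(0,1/2]$ with the following property. For every $D$ there are $D$ states such that, for each $\sigma$, some policy in $\Pi$ plays

$$
z^{\sigma_i}=(1/2+\sigma_ic_4D^{-1/p},\,1/2,\dots,1/2)
$$

at $s^i$, for all $i$.

First take $D=\lceil n^{p/(2\beta+m+p)}\rceil$, $h=c_4D^{-1/p}/2$, and

$$
f_i(a)=\kappa h^\beta\big\{\psi((a-z^+)/h)-\psi((a-z^-)/h)\big\}.
$$

Then $\Phi(\sigma)=\|f_i\|_\infty=\kappa h^\beta$ and $nh^{2\beta+m}\le D$. By (c), $\mathbb E|b_i|\le\mathbb E|Z_i|/2\le C\kappa\le1/2$ for a small constant $\kappa$. Any policy, inside or outside $\Pi$, has posterior mean value at most $1/2+\kappa h^\beta D^{-1}\sum_i|b_i|$. The regret is thus at least $\kappa h^\beta/2\ge cn^{-\beta/(2\beta+m+p)}$. This proves the claim for $p\le p^*$, where that term dominates $\epsilon_n$.

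Now let $p>p^*$, so that $p>2$. Take $D=C_5n$ for an integer $C_5$, and $f_i(a)=(a_1-1/2)/4$, where $a_1$ is the first coordinate of $a$. Then $\Phi(\sigma)\ge c_4D^{-1/p}/4$.

Let $I$ be the set of visited states, so $|I|\le n$. Given $I$, facts (a) and (b) bound $\mathbb E\Phi(b)$ by a Rademacher average over $I$. Dudley's entropy bound, truncated at $n^{-1/p}$, then gives

$$
\mathbb E\Phi(b)\le\frac CD\Big\{n^{1-1/p}+\sqrt n\int_{n^{-1/p}}^1\delta^{-p/2}\,\mathrm d\delta\Big\}\le\frac{C}{C_5}\,n^{-1/p}.
$$

By (8), $\mathcal R_n(\Pi)\ge(c_4C_5^{-1/p}/4-C/C_5)\,n^{-1/p}$. The coefficient is positive for large $C_5$. ∎

### B.7 Proof of Theorem 5

In this proof, constants do not depend on $H$. Fix a link $(\tau,\tau')$ of level $k$, and write $\delta=\delta_k$, $h=h_k$ and $\rho=\min\{1,\delta/h\}$.

**Bias part.** Let $e_t^\tau=\bar r_t+P_t\hat v^\tau_{t+1}-\hat q_t^\tau$ be the Bellman residual. The hypotheses give $\|\hat v_t^\tau-\hat v_t^{\tau'}\|_\infty\le C\Lambda\delta$. With (3) and the Bellman equation, this yields

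$$
\|e_t^\tau\|_\infty\le2\varepsilon_q,\qquad\|e_t^\tau(s,\cdot)\|_\beta\le C\Lambda,\qquad\|e_t^\tau(s,\cdot)-e_t^{\tau'}(s,\cdot)\|_\beta\le C\Lambda\delta .
$$

Telescoping gives $J(\tau)=\mathbb E\hat v_1^\tau(S_1)+\sum_t\mathbb E_\tau e_t^\tau(s_t,\tau_t(s_t))$. Put $B_t^\tau(s)=(T_he_t^\tau-e_t^\tau)(s,\tau_t(s))$, with $T_h$ acting on the action. Then

$$
\mathbb E\varphi_h(\tau)-J(\tau)=\sum_t\mathbb E\int\Big(\hat w^\tau_t\frac{\pi^b_t}{\hat\pi_t^b}-w_t^\tau\Big)K_h(a,\tau_t(S_t))\,e_t^\tau(S_t,a)\,\mathrm da+\sum_t\mathbb E_\tau B_t^\tau(s_t).
$$

The first sum is at most $CH\varepsilon_w\varepsilon_q$ in absolute value.

For the second, Lemma 1 gives $|B_t^\tau|\le C\Lambda h^\beta$ and $|B_t^\tau-B_t^{\tau'}|\le C\Lambda\delta h^{\beta-1}$. Changing the policy one step at a time and using (3) gives $|\mathbb E_\tau f(s_t)-\mathbb E_{\tau'}f(s_t)|\le CH\delta\|f\|_\infty$. Hence the second sums for $\tau$ and $\tau'$ differ by at most $CH^2\Lambda\rho h^\beta$.

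**Variance part.** Let $X=\varphi_h(\tau)-\varphi_h(\tau')$. Its initial term is at most $C\Lambda\delta$, and $\delta\le\rho$. Each of its other $H$ terms is at most $C\Lambda^2\rho h^{-m}$. The $t$-th term vanishes unless $A_t$ is within $h$ of $\tau_t(S_t)$ or $\tau'_t(S_t)$, an event of probability at most $Ch^m$. Thus

$$
|X|\le CH\Lambda^2\rho h^{-m},\qquad\mathbb EX^2\le CH^2\Lambda^4\rho^2h^{-m}.
$$

If $\eta_k\le1$, then $\eta_kh^{-m}=h^{2\beta}$. Bernstein's inequality gives $|\mathbb P_nX-\mathbb EX|\le CH\Lambda^2\rho h^\beta$, except with probability $2e^{-n\eta_k}$. If $\eta_k>1$, then $h=1$ and the same bound holds surely. By (4), the bound holds on all links with probability at least $1-2/n$.

**Conclusion.** Since $\rho h^\beta=\min\{h_k^\beta,\delta_kh_k^{\beta-1}\}$, summing the bias and variance bounds over the $L$ levels gives the main terms of the theorem. By (7), $|J(\tau)-J(\tau^L)|\le CH^2/n$, and the failure event adds at most $2H/n$ to the expected regret. ∎
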